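\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathrm E}
\newcommand{\pr}{\mathrm P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The cavity formula beyond trees:\\ entropy and condensation under a random interleaver}
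\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two random words of length about $n$ over a finite alphabet, each with its own side information, are joined by a uniformly random matching of positions that carry equal symbols. We prove that their conditional entropy per position is asymptotically the largest Bethe entropy of a density evolution fixed point. We assume that the two sources are nearly independent, have the same symbol frequencies, and are information stable under memoryless channels. No tree-like structure, linearity, symmetry or convexity is required.

Two consequences carry the programme of Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a beyond locally tree-like models. For two arbitrary sets of words of the same fixed composition, we characterise when a random permutation of the coordinates can be altered in $o(n)$ places so that their intersection attains its expected exponential order. We also determine the mutual information of the sparse teacher-student scheme for information stable ground truths, such as ergodic random fields on $\mathbb Z^D$.
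\end{abstract}

\maketitle

\section{Introduction}\label{S1}

\noindent
The cavity method computes the entropy of a large system by cutting its interactions and replacing them by independent random messages. Its usual justification is geometric: a sparse random graph looks locally like a tree, and on a tree the calculation is exact. Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a~\cite{CKPZ} made this rigorous for a uniformly random ground truth observed through a sparse random factor graph, under three conditions called {\bf SYM}, {\bf BAL} and {\bf POS}. From the mutual information they then derived the condensation threshold, the point where the partition function of the corresponding null model falls exponentially short of its mean.

Their guiding question was how generally such calculations can be trusted. One of their tools, the pinning lemma, holds for \emph{every} probability measure on a discrete cube. This suggests that trees are not the real reason for the success of the method, and the present paper confirms that suspicion.

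We cut a system into two halves and assume only that the wiring \emph{between} the halves is random. Each half may be a lattice model, a nonlinear code, or the posterior of a dense inference problem, with phase transitions of its own. Subject to a self-averaging condition, the cavity formula is exact, and a half enters it only through its response to memoryless channels. The general statement is in Section~\ref{S2}. We first describe two applications.

\subsection{Intersections of arbitrary sets}\label{S1sets}
Fix a finite alphabet $\Omega$ and a strictly positive distribution $p$ on it. Let $n_\omega(x)$ count the occurrences of $\omega$ in a word $x$. For those $n$ for which all $np(\omega)$ are integers, put $\cS_n=\{x\in\Omega^n:n_\omega(x)=np(\omega)\ \forall\omega\}$. Given probability measures $\mu,\nu$ on $\cS_n$ and a uniformly random permutation $\Pi$ of the coordinates, let
\[
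Z(\Pi)=|\cS_n|\sum_{x\in\cS_n}\mu(x)\nu(\Pi x),\qquad\text{so that }\E Z(\Pi)=1 .
\]
If $\mu,\nu$ are uniform on sets $\mathcal X,\mathcal Y$, then $Z(\Pi)$ is $|\Pi\mathcal X\cap\mathcal Y|$ divided by its mean. For example, let the coordinates be half-edges. Let $\mathcal X$ require equal colours on consecutive blocks of length $d$, and let $\mathcal Y$ require different colours on consecutive pairs. Then $|\Pi\mathcal X\cap\mathcal Y|$ counts colourings of a random $d$-regular multigraph. We ask, for arbitrary $\mu,\nu$, when the first moment gives the right exponential order.

The answer needs some notation. Let $\cP_p$ be the compact set of probability measures on the simplex $\cP(\Omega)$ with mean $p$. We regard $c\in\cP_p$ as the \emph{channel} that on input $\omega$ returns $\xi\in\cP(\Omega)$ with law $\xi(\omega)p(\omega)^{-1}\dd c(\xi)$. Every channel with input alphabet $\Omega$ takes this form once its output is replaced by the posterior under the prior $p$. We write $X^c$ for the result of passing the symbols of $X$ through $c$ independently. Let $\cH(a,b)$ be the conditional entropy of one symbol with law $p$, given an output of $a$ and a conditionally independent output of $b$.

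A \emph{source of size $n$} is a pair $A=(X,O)$. Here $X$ is a random word with $\E n_\omega(X)=np(\omega)$ for all $\omega$, and $O$ is side information that determines the length of $X$. In particular, a measure on $\cS_n$ is a source with trivial $O$. The \emph{profile} and the \emph{extrinsic map} of $A$ are
\[
h_A(c)=\frac1nH(X\mid O,X^c),\qquad
\cT_A(c)=\frac1n\,\E\sum_i\delta_{\mu_i}\in\cP_p,\qquad\text{where }\mu_i=\pr[X_i=\cdot\mid O,(X^c_j)_{j\ne i}].
\]
The \emph{Bethe entropy} of two sources, possibly of different sizes, is
\begin{equation}\label{eqB}
\cB(A,B)=\max\bigl\{h_A(b)+h_B(a)-\cH(a,b):\ a,b\in\cP_p,\ a=\cT_A(b),\ b=\cT_B(a)\bigr\}.
\end{equation}
We will see that the maximum exists. For a discrete random variable $\Sigma$ write $\imath(\Sigma\mid U)=-\ln\pr[\Sigma\mid U]$, evaluated at the actual outcome. A source is \emph{$\delta$-stable} if
\begin{equation}\label{eqStable}
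\sum_\omega\E|n_\omega(X)-np(\omega)|+\sup_{c}\E\bigl|\imath(X\mid O,X^c)-nh_A(c)\bigr|\le\delta n .
\end{equation}
A sequence of sources of size $n\to\infty$ is \emph{stable} if it is $o(1)$-stable. This is the classical notion of information stability, required for every memoryless channel.

\begin{theorem}\label{ThmCond}
Let $\mu=\mu_n$ and $\nu=\nu_n$ be arbitrary probability measures on $\cS_n$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\pr[Z(\Pi)\ge e^{-o(n)}]\ge e^{-o(n)}$.
\item With probability $1-o(1)$, changing $o(n)$ values of $\Pi$ yields a permutation $\Pi'$ with $Z(\Pi')\ge e^{-o(n)}$.
\item There are stable sequences $\mu',\nu'$ on $\cS_n$ with $\KL{\mu'}\mu+\KL{\nu'}\nu=o(n)$ and
\[\cB(\mu',\nu')=\frac{H(\mu')+H(\nu')}n-H(p)+o(1).\]
\end{enumerate}
\end{theorem}

\noindent
The right hand side in (iii) is the value of the functional in \eqref{eqB} at the uninformative channels. If (iii) fails, then for some $\eps>0$ and infinitely many $n$ we have $Z(\Pi)<e^{-\eps n}$ outside an event of probability $e^{-\eps n}$. Thus the cavity criterion for condensation is valid for measures that have no structure at all.

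\subsection{The teacher-student scheme with a structured ground truth}\label{S1teacher}
Let $S=(\sigma,O)$ be a stable sequence of sources with $\sigma\in\Omega^N$, with respect to strictly positive symbol frequencies $q$. Fix $d>0$, $k\ge2$ and a distribution $P$ on finitely many weight functions $\psi:\Omega^k\to[0,\infty)$. As in~\cite{CKPZ}, the factor graph $G^*$ has $\mathrm{Po}(dN/k)$ constraint nodes. Given $\sigma$, each of them independently receives a weight function $\psi$ and neighbours $i_1,\dots,i_k$ with probability proportional to $P(\psi)\psi(\sigma_{i_1},\dots,\sigma_{i_k})$. If all these weights vanish, $G^*$ is empty.

Let $B=(\tau,\psi)$, with $\tau\in\Omega^k$, have law proportional to $P(\psi)\psi(\tau)\prod_jq(\tau_j)$. Let $p$ be the average of the laws of $\tau_1,\dots,\tau_k$. We assume that $B$ is well defined and that $p$ is strictly positive. Then $B$ is a source of size $k$.

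Let $A_N$ be the source of size $dN$ that repeats each $\sigma_i$ a number $\gamma_i\sim\mathrm{Po}(dp(\sigma_i)/q(\sigma_i))$ of times, with side information $(O,\gamma)$. For $b\in\cP_p$ let $b^\star$ be the channel that on input $\omega$ returns $\mathrm{Po}(dp(\omega)/q(\omega))$ independent outputs of $b$.

\begin{theorem}\label{ThmTS}
For every stable $S$ and all $d,k,P$ as above,
\[
\frac1NH(\sigma\mid O,G^*)=\max\bigl\{h_S(b^\star)+d\,h_B(a)-d\,\cH(a,b):\ a=\cT_{A_N}(b),\ b=\cT_B(a)\bigr\}+o(1).
\]
\end{theorem}

\noindent
Subtracting from $H(\sigma\mid O)/N$ gives the mutual information. The prior may contain arbitrarily many short cycles, as the following special case shows.

\begin{corollary}\label{CorField}
Let $\sigma$ be the restriction to a cube of volume $N$ of a stationary ergodic $\Omega$-valued field on $\mathbb Z^D$ with strictly positive one-site law $q$. Then $\sigma$ is stable. For $d,k,P$ as above, both sides of the formula in Theorem~\ref{ThmTS} converge as $N\to\infty$.
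\end{corollary}

\noindent
For $k=2$ and a single weight function, $G^*$ is the multigraph version of the stochastic block model. The corollary allows its communities to be laid out by, say, a critical Ising model.

\section{The cavity method for interleaved sources}\label{S2}

\noindent
This section states the general results from which those of Section~\ref{S1} follow.

\subsection{The conditional entropy}
An \emph{interleaver} of two words $X,Y$ is a matching $M$ between their positions that joins only equal symbols, chosen uniformly among all such matchings of maximum size. Given $X,Y$, it is independent of all side information. If $X,Y$ have the same composition, then $M$ is a uniformly random permutation that carries $X$ to $Y$.

\begin{theorem}\label{ThmMain}
Let $A=(X,O)$ and $B=(Y,O')$ be stable sequences of sources of size $n$, defined jointly and with mutual information $I(A;B)=o(n)$. Let $M$ be an interleaver of $X,Y$. Then
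\[
\E\bigl|\imath(X,Y\mid O,O',M)-n\cB(A,B)\bigr|=o(n).
\]
In particular, $H(X,Y\mid O,O',M)=n\cB(A,B)+o(n)$.
\end{theorem}

\noindent
Fixed points can appear and disappear under tiny perturbations of a source. Nevertheless, $\cB$ is a monotone Lipschitz function of the profiles alone.

\begin{theorem}\label{ThmLip}
For any four sources, stable or not, $\cB(A,B)-\cB(A',B')\le\max(h_A-h_{A'})+\max(h_B-h_{B'})$.
\end{theorem}

\subsection{Stability}
The stability assumption in Theorem~\ref{ThmMain} cannot be dropped. Let $X$ have independent symbols, and let $O$ reveal all of $X$ or nothing according to one fair coin. Let $Y$ consist of $n/2$ independent symbols, each written twice. The conditional entropy per position tends to $H(p)/4$, whereas $\cB(A,B)=H(p)/8$. For words of fixed composition, mixtures of this kind are the only obstacle.

\begin{proposition}\label{PropSplit}
For every $\delta>0$ there is $R$ such that the following holds for all large $n$. For each source with $X\in\cS_n$ there is a function $W$ of $(X,O)$ with at most $R$ values such that, with probability at least $1-\delta$, the conditional law of $(X,O)$ given $W$ is $\delta$-stable.
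\end{proposition}

\subsection{Discussion and related work}
The closest earlier result is~\cite{CKPZ}, which was extended to prescribed degrees in~\cite{CHLMPP}, again under symmetry and convexity conditions. Yu and Polyanskiy~\cite{YP} treated the symmetric two-community block model through uniqueness of fixed points. Dominguez and Mourrat proposed a Hamilton--Jacobi equation for the sparse block model and proved one bound~\cite{DM1}. They also showed, for two communities, that the limit is a critical value of the Bethe functional if it exists, and that an unrestricted supremum can be wrong in a non-convex model~\cite{DM2}.

In all these works the ground truth has independent coordinates. The contribution of the present paper is that the components are general measures. In particular, there is no way to add one more variable to a source, so the Aizenman--Sims--Starr scheme of~\cite{CKPZ} is unavailable.

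Several of our ingredients have known antecedents. Describing a component by its extrinsic map is the idea of EXIT charts~\cite{tB}, and Lemma~\ref{LemDer} is a form of the generalised area theorem~\cite{MMRU}. Reeves~\cite{Reeves} proposed a similar composition rule, with Gaussian channels, for multilayer networks. Revealing symbols to destroy correlations is the idea of the pinning lemma~\cite{CKPZ,Montanari,RT}. Solution-dependent interpolation paths are due to Barbier and Macris~\cite{BM}; see~\cite{BCM} for a sparse model.

Proposition~\ref{PropComp} plays the role of the convex selection principle of~\cite{CMX}. Kireeva and Mourrat~\cite{KM} showed that convexity fails in sparse models, although second derivatives along increasing directions have a sign. Monotonicity of the Bethe functional along density evolution is familiar from spatial coupling~\cite{KYMP}. The passage from planted to null models follows~\cite{AC,CKPZ} in spirit.

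We obtain no rate of convergence and no algorithm, and we do not compute $Z(\Pi)$ when the conditions of Theorem~\ref{ThmCond} fail. Evaluating \eqref{eqB} requires an understanding of each source under memoryless noise, which may be hard. Priors that live on the same random graph as the observations, as in~\cite{DB}, are not covered.

\subsection{Preliminaries and notation}
Side information takes values in standard Borel spaces. Let $\top=\sum_\omega p(\omega)\delta_{\delta_\omega}$ be the perfect channel. We compute with signed measures modulo multiples of the uninformative channel $\delta_p$, which is therefore written $0$. Thus for $m\in[0,1]$ the channel $mc$ applies $c$ with probability $m$ and erases otherwise.

Write $w\succeq0$ if $\int\varphi\dd w\ge0$ for all continuous convex $\varphi$ with $\varphi(p)=0$. This order is closed, and $0\preceq c\preceq\top$ for all $c\in\cP_p$. By Blackwell's theorem~\cite{Blackwell}, $c\preceq c'$ if and only if the output of $c$ can be simulated from that of $c'$. With $\Lambda(x)=x\ln x$, put
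\[
\kappa_c(\mu)=\int\Lambda\Bigl(\sum_\omega\frac{\mu(\omega)\xi(\omega)}{p(\omega)}\Bigr)\dd c(\xi),\qquad K(a,c)=\int\kappa_c\dd a .
\]
The form $K$ is symmetric, bilinear and jointly continuous on $\cP_p^2$. The number $\kappa_c(\mu)$ is the divergence between the output laws of $c$ under the input laws $\mu$ and $p$. Moreover, $K(a,b)$ is the mutual information between outputs of $a$ and $b$ on a common input with law $p$. Hence the information $I_\mu(c)$ that $c$ conveys about an input with law $\mu$, and the entropy $\cH$, satisfy
\begin{equation}\label{eqIH}
I_\mu(c)=\sum_\omega\mu(\omega)\kappa_c(\delta_\omega)-\kappa_c(\mu),\qquad
\cH(a,b)=H(p)-K(a,\top)-K(b,\top)+K(a,b).
\end{equation}

\begin{lemma}\label{LemK}
\begin{enumerate}[(a)]
\item If $b\preceq b'$, then $\kappa_{b'}-\kappa_b$ is convex. Hence $K(a'-a,b'-b)\ge0$ if also $a\preceq a'$.
\item The functions $\kappa_c$ and the affine functions span a dense subspace of $C(\cP(\Omega))$. Hence $K(a,\cdot)$ determines $a$.
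\item If $a\preceq a'$ and $K(a,\top)=K(a',\top)$, then $a=a'$. Monotone sequences in $\cP_p$ converge.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $J_\mu$ be the joint law, under the input law $\mu$, of the output of $b'$ and the simulated output of $b$. Obtain $\tilde J_\mu$ by drawing the output of $b$ under $\mu$, and then that of $b'$ from its conditional law under $J_p$. The chain rule gives $\kappa_{b'}(\mu)-\kappa_b(\mu)=\KL{J_\mu}{\tilde J_\mu}$. Both arguments are affine in $\mu$, and the divergence is jointly convex.

(b) Let $z:\Omega\to\mathbb R$ have $p$-mean zero and write $\mu z=\sum_\omega\mu(\omega)z(\omega)$. For small $x,y>0$ let $c$ be the channel with the two atoms $p(1+xz)$ and $p(1-yz)$. As $y\to0$, the function $(1+x/y)\kappa_c$ tends uniformly to $\Lambda(1+x\mu z)-x\mu z$. Taking Taylor coefficients in $x$ shows that the closed span contains $(\mu z)^l$ for all $l\ge2$. It therefore contains all polynomials.

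(c) For every $c$, part (a) gives $0\le K(a'-a,c)\le K(a'-a,\top)=0$, so (b) applies. Any two limit points of a monotone sequence dominate each other and thus coincide.
\end{proof}

\begin{lemma}\label{LemDer}
The map $\cT_A$ is continuous and monotone. For $c_u=c+u(c'-c)$,
\[\tfrac{\mathrm d}{\mathrm du}h_A(c_u)=K(\cT_A(c_u)-\top,\,c'-c).\]
In particular, the profiles of all sources form a bounded equicontinuous family.
\end{lemma}
\begin{proof}
Under a worse channel $\mu_i$ is replaced by a conditional expectation, so Jensen's inequality gives monotonicity. Given $O$, the outputs $(\xi_j)_{j\ne i}$ have a polynomial density with respect to a power of $c$, and $\mu_i$ is continuous where this density is positive. The density times $\varphi(\mu_i)$ is therefore continuous for continuous $\varphi$. Continuity of $\cT_A$ follows by dominated convergence.

To realise $c_u$, use $c'$ instead of $c$ at each position independently with probability $u$. By the chain rule, switching position $i$ lowers the conditional entropy by $\E[I_{\mu_i}(c')-I_{\mu_i}(c)]$. Sum over $i$ and use \eqref{eqIH}.
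\end{proof}

We need two elementary estimates. The difference $\imath(\Sigma\mid U)-\imath(\Sigma\mid U,\zeta)$ has mean $I(\Sigma;\zeta\mid U)$, and the exponential of its negative has mean at most one. Therefore
\begin{equation}\label{eqL1}
\E|\imath(\Sigma\mid U)-\imath(\Sigma\mid U,\zeta)|\le I(\Sigma;\zeta\mid U)+2 .
\end{equation}
If $\zeta$ has at most $R$ values, then $\pr[\imath(\zeta\mid\cdot)>\ln R+x]\le e^{-x}$ under any conditioning. Since the above difference equals $\imath(\zeta\mid U)-\imath(\zeta\mid U,\Sigma)$, we get
\begin{equation}\label{eqL2}
\|\imath(\Sigma\mid U)-\imath(\Sigma\mid U,\zeta)\|_2\le2\ln R+4 .
\end{equation}
Call $U,U'$ \emph{equivalent given $\zeta$} if $\imath(\Sigma\mid U,\zeta)=\imath(\Sigma\mid U',\zeta)$. In that case \eqref{eqL1} gives
\[\E|\imath(\Sigma\mid U)-\imath(\Sigma\mid U')|\le2H(\zeta)+4.\]

\begin{lemma}\label{LemNet}
For $\eps>0$ there is a finite set $\cN_\eps$ of channels with finitely many outputs such that each $c$ has a $c'\in\cN_\eps$ with $\|\kappa_c-\kappa_{c'}\|_\infty\le\eps$ and the following property. Let $U^c$ consist of any observation $U$ of a word $\Sigma$, together with outputs of $c$ on a set $S$ of positions determined by $U$. Then, under a suitable coupling,
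\[\E|\imath(\Sigma\mid U^c)-\imath(\Sigma\mid U^{c'})|\le\eps\E|S|+4 .\]
\end{lemma}
\begin{proof}
Partition the simplex into small convex cells, and let $\hat c$ report only the cell of the output of $c$. Obtain $c'$ by rounding the transition probabilities of $\hat c$ down to a fine grid and revealing the input with the remaining probability. Then $c\succeq\hat c\preceq c'$, only finitely many $c'$ occur, and the three functions $\kappa$ are uniformly as close as we like. Changing one position at a time gives
\[I(\Sigma;U^c\mid U^{\hat c})\le\E|S|\max_\mu(I_\mu(c)-I_\mu(\hat c)),\]
and likewise for $c'$. Now apply \eqref{eqL1} twice.
\end{proof}

\section{The replica symmetric formula}\label{S3}

\noindent
In this section we prove Theorems~\ref{ThmMain} and~\ref{ThmLip} and Proposition~\ref{PropSplit}.

\subsection{Overview}
A \emph{pair sequence} consists of words $\Sigma=(X,Y)$ and side information $O$ that determines their lengths, such that $n_\omega(X)/n$ and $n_\omega(Y)/n$ tend to $p(\omega)$ in $L^1$. It is \emph{tight} if they do so in $L^\infty$. No independence is assumed.

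Let $\cC=\cP_p\times\cP_p$, ordered componentwise, and write $\top$ also for $(\top,\top)$. In a pair $c=(c_1,c_2)$, the channel $c_1$ stands for the messages sent by $X$ and is applied to $Y$, while $c_2$ is applied to $X$. Put
\[
\ip c{c'}=K(c_1,c_2')+K(c_2,c_1'),\qquad Q(c)=\tfrac12\ip cc=K(c_1,c_2).
\]
The form $Q$ is indefinite. But Lemma~\ref{LemK}(a) shows that
\begin{equation}\label{eqSign}
Q(c'-c)\ge0\quad\text{whenever $c$ and $c'$ are comparable.}
\end{equation}
This inequality, which is always true, takes the place of {\bf POS}.

Let $\cD=\{(t,\rho):0\le t\le1,\ \rho\in(1-t)\cC\}$. For $(t,\rho)\in\cD$ the observation $U(t,\rho)$ consists of $O$ and the outcome of the following experiment.
\begin{description}
\item[OBS1] Declare each position of $X$ and of $Y$ a \emph{socket} with probability $t$, independently.
\item[OBS2] Join the sockets of $X$ to those of $Y$ by an interleaver.
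\item[OBS3] Pass the other positions through the channels $\rho/(1-t)$.
\end{description}
Write $\imath_n(t,\rho)=\imath(\Sigma\mid U(t,\rho))$. At $t=0$ we see only memoryless channels, and at $t=1$ we see the full interleaver. We will show that suitable limits of $\E\imath_n(t,\rho)/n+tH(p)+\ip\rho\top$ have the following structure.

\begin{definition}
A \emph{system} is a continuous function $f:\cD\to\mathbb R$ together with a map $\pi:\cD\cap\{t<1\}\to\cC$ such that the following hold.
\begin{description}
\item[MON] If $\rho\preceq\rho'$, then $\pi(t,\rho)\preceq\pi(t,\rho')$.
\item[TAN] If $\rho,\rho'$ are comparable, then $f(t,\rho')\ge f(t,\rho)+\ip{\pi(t,\rho)}{\rho'-\rho}$.
\item[LNK] For every $\eps>0$ there is $C_\eps$ such that for all $0<\delta\le1-t$ and $\rho\in(1-t-\delta)\cC$,
\[|f(t+\delta,\rho)-f(t,\rho)-\delta Q(\pi(t,\rho))|\le\delta\bigl(\eps+C_\eps\osc_\delta(t,\rho)\bigr),\]
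where $\osc_\delta(t,\rho)=\ip{\pi(t,\rho+\delta\top)-\pi(t,\rho)}\top$.
\end{description}
\end{definition}

\noindent
Condition {\bf LNK} says that the cavity prediction for new links is correct wherever pinning a few more symbols has little effect.

\begin{proposition}\label{PropExist}
Suppose that a pair sequence satisfies $\imath_n(0,\rho)/n\to h(\rho)$ in probability for each $\rho\in\cC$, with $h$ continuous. Let $J\subset\mathbb R$ be closed with $\limsup\pr[\imath_n(1,0)/n\in J]>0$. Then there is a system with $f(0,\rho)=h(\rho)+\ip\rho\top$ and $f(1,0)-H(p)\in J$.
\end{proposition}

\noindent
The remainder of the argument is deterministic.

\begin{proposition}\label{PropComp}
Any two systems satisfy $f(1,0)-f'(1,0)\le\max_\rho\,(f(0,\rho)-f'(0,\rho))$.
\end{proposition}

\begin{proposition}\label{PropForm}
Suppose that a system has $f(0,\rho)=h_A(\rho_2)+h_B(\rho_1)+\ip\rho\top$ for two sources $A,B$. Then $f(1,0)=\cB(A,B)+H(p)$.
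\end{proposition}

\noindent
We prove Proposition~\ref{PropExist} in Sections~\ref{Sconc} and~\ref{Slink}, Proposition~\ref{PropComp} in Section~\ref{Sint}, and Proposition~\ref{PropForm} in Sections~\ref{Sline} and~\ref{Sfix}. They combine as follows.

\begin{corollary}\label{CorGen}
Consider a pair sequence and sources $A_n,B_n$ of any sizes. Suppose that for each $\rho$,
\[\imath_n(0,\rho)/n-h_{A_n}(\rho_2)-h_{B_n}(\rho_1)\to0\quad\text{in probability.}\]
Then $\imath_n(1,0)/n-\cB(A_n,B_n)\to0$ in $L^1$.
\end{corollary}
\begin{proof}[Proof of Theorem~\ref{ThmLip} and Corollary~\ref{CorGen}]
Let $A,B$ be fixed sources of sizes $n_A,n_B$. Concatenate $\lfloor n/n_A\rfloor$ independent copies of $A$ and, independently, $\lfloor n/n_B\rfloor$ copies of $B$. By the law of large numbers, Proposition~\ref{PropExist} applies with $J=\mathbb R$. It yields a system $f_{A,B}$ as in Proposition~\ref{PropForm}. Theorem~\ref{ThmLip} now follows from Proposition~\ref{PropComp}.

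For the corollary, Lemma~\ref{LemDer} lets us pass to a subsequence on which $h_{A_n}(\rho_2)+h_{B_n}(\rho_1)\to h(\rho)$ uniformly and $\cB(A_n,B_n)\to\beta$. Compare any system with $f(0,\rho)=h(\rho)+\ip\rho\top$ to $f_{A_m,B_m}$, and let $m\to\infty$. This gives $f(1,0)=\beta+H(p)$. Proposition~\ref{PropExist} with $J=\{x:|x-\beta|\ge\eps\}$ therefore shows that $\imath_n(1,0)/n\to\beta$ in probability. Finally, with $|\Sigma|$ the total length of $X$ and $Y$,
\begin{equation}\label{eqUI}
\E\bigl(\imath_n(t,\rho)-|\Sigma|\ln|\Omega|\bigr)_+\le1
\end{equation}
by the tail bound preceding \eqref{eqL2}. This gives uniform integrability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Let $U=(O,X^{\rho_2})$ and $U'=(O',Y^{\rho_1})$. Then $\imath_n(0,\rho)=\imath(X\mid U,U')+\imath(Y\mid X,U,U')$. By \eqref{eqL1} this is within $2I(A;B)+4$ of $\imath(X\mid U)+\imath(Y\mid U')$ in $L^1$. Stability and Corollary~\ref{CorGen} complete the proof.
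\end{proof}

\subsection{Concentration}\label{Sconc}
In this subsection the pair sequence is tight. Fix finitely many \emph{roles}, each of which is either a link role or carries a pair of channels. A \emph{layout} gives every position a role and, for each link role, matches the positions of $X$ in that role bijectively to those of $Y$, preserving symbols. Its \emph{census} counts the positions of each word by symbol and role.

A random layout is \emph{exchangeable} if it is uniform given $\Sigma$, $O$ and its census. The associated observation consists of $O$, the layout and the channel outputs. The observation $U(t,\rho)$ is of this form, with the unmatched sockets forming a role with channel $0$.

\begin{lemma}\label{LemLayout}
\begin{enumerate}[(a)]
\item For every $\eps>0$ and every number of roles there is $\gamma>0$ such that the following holds for large $n$. If the censuses of two exchangeable layouts are at expected $\ell^1$-distance at most $\gamma n$, then the observations can be coupled so that $\E|\imath(\Sigma\mid U)-\imath(\Sigma\mid U')|\le\eps n$.
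\item For each $(t,\rho)$ we have $\E\bigl|\imath_n(t,\rho)-\E[\imath_n(t,\rho)\mid\Sigma,O]\bigr|=o(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each word and each symbol, list the positions with that symbol in uniformly random order. An exchangeable layout is obtained by assigning the roles to consecutive intervals of these lists, link roles first, and matching positions of equal rank.

(a) Use the same lists for both layouts, and the same outputs wherever the roles agree. The set $J$ of positions whose roles differ has expected size $O(\gamma n)$. Let $\zeta$ record both censuses, the set $J$, and the symbol and both roles of each position in $J$. Then $H(\zeta)=O(\gamma\ln(1/\gamma)n+\ln n)$.

The observations agree outside $J$. Given $U$, $\zeta$ and $\Sigma$, the ranks of the positions in $J$ are uniform subject to constraints that involve only $U$ and $\zeta$. The new outputs on $J$ are drawn from symbols recorded in $\zeta$. So $U'$ is independent of $\Sigma$ given $(U,\zeta)$, and the same holds with $U,U'$ interchanged. Hence $U,U'$ are equivalent given $\zeta$.

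(b) By (a) we may use instead the layout with $\lfloor t\min\{n_\omega(X),n_\omega(Y)\}\rfloor$ links of symbol $\omega$, all other positions being passed through the channel. Given $(\Sigma,O)$, this observation is a function of $O(n)$ independent variables. These are one output for each rank in each list, and the transpositions $(j\ k_j)$, with $k_j\ge j$ uniform, whose product orders a list.

Resampling a transposition permutes at most three positions, and the two observations are equivalent given that permutation. After resampling an output, they are equivalent given the position and its symbol. In both cases \eqref{eqL2} bounds the change of $\imath$ by $O(\ln n)$ in $L^2$. The Efron--Stein inequality gives $\E\,\mathrm{Var}(\imath\mid\Sigma,O)=O(n\ln^2n)$.
\end{proof}

Call a pair sequence \emph{self-averaging} if $\E|\imath_n(t,\rho)-\E\imath_n(t,\rho)|=o(n)$ for every $(t,\rho)\in\cD$. Stability gives this only at $t=0$. For $t>0$ we enforce it by conditioning.

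\begin{lemma}\label{LemMode}
Let $\cE_n$ be events determined by $(\Sigma,O)$ with $\liminf\pr[\cE_n]>0$, and let $\gamma_n\to0$ arbitrarily slowly. There are events $\cE_n'\subset\cE_n$, determined by $(\Sigma,O)$, with $\pr[\cE_n']\ge\gamma_n$ for large $n$, such that the conditioned pair sequence is self-averaging. Its information densities $\imath_n'$ satisfy $\E[|\imath'_n-\imath_n|\mid\cE_n']=o(n)$.
\end{lemma}
\begin{proof}
Enumerate as $x_1,x_2,\dots$ the points $(t,(1-t)c)$ with $t$ rational and $c_1,c_2\in\bigcup_j\cN_{1/j}$. Put $g_i=\E[\imath_n(x_i)\mid\Sigma,O]/n$. For fixed $j$, \eqref{eqUI} shows that $(g_1,\dots,g_j)$ lies in a fixed cube with probability $1-o(1)$. Hence there is $\cE_n'\subset\cE_n$, with probability bounded below in terms of $j$, on which each of $g_1,\dots,g_j$ varies by at most $1/j$.

Let $j\to\infty$ slowly. We can then ensure that $\pr[\cE_n']\ge\max\{\gamma_n,1/n\}$, and that the errors in Lemma~\ref{LemLayout}(b) at $x_1,\dots,x_j$ are $o(n\pr[\cE_n'])$. On $\cE_n'$ we have $\imath_n-\imath_n'=-\ln\pr[\cE_n'\mid U]$. By Jensen's inequality its conditional mean is at most $-\ln\pr[\cE_n']\le\ln n$. So the conditioned sequence concentrates at every $x_i$. Lemmas~\ref{LemNet} and~\ref{LemLayout}(a), applied to the conditioned sequence, extend this to all of $\cD$.
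\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropSplit}]
Let $\cN=\cN_{\delta/5}$ and $\gamma=\delta^2/(10|\cN|)$. For $c\in\cN$ obtain $W_c$ from $\E[\imath(X\mid O,X^c)\mid X,O]/n$ by truncating at $\ln|\Omega|$ and rounding down to a multiple of $\gamma$. Put $W=(W_c)_{c\in\cN}$.

Apply Lemma~\ref{LemLayout}(b) with $t=0$ and a deterministic $Y$. Together with \eqref{eqUI} and \eqref{eqL1} it gives $\E|\imath(X\mid O,W,X^c)-nW_c|\le2\gamma n$ for large $n$. This is uniform over sources, since the lemma holds for every sequence of them. By Markov's inequality, with probability at least $1-\delta$ all these errors have conditional mean at most $\delta n/5$ given $W$. In that case Lemma~\ref{LemNet} bounds the left side of \eqref{eqStable} by $4\delta n/5+8$.
\end{proof}

\subsection{Adding links}\label{Slink}
Consider a tight self-averaging pair sequence. For $t<1$ and a position $i$ that is not a socket, let $\mu_i$ be the posterior of its symbol given $U(t,\rho)$ without the output at $i$. Let $\pi_{n,1}(t,\rho)$ be $((1-t)n)^{-1}\E\sum_i\delta_{\mu_i}$, summed over such positions of $X$. Define $\pi_{n,2}$ from $Y$ in the same way. Taking all limits in this subsection along a fixed free ultrafilter, put
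\[
f(t,\rho)=\lim\tfrac1n\E\imath_n(t,\rho)+tH(p)+\ip\rho\top,\qquad\pi(t,\rho)=\lim\pi_n(t,\rho)\in\cC .
\]

\begin{lemma}\label{LemSystem}
The pair $(f,\pi)$ is a system.
\end{lemma}
\begin{proof}
Treat the sockets and their matching as side information. The proof of Lemma~\ref{LemDer} shows that $\pi_n(t,\cdot)$ is monotone and that, for $w=\rho'-\rho$,
\[
\tfrac{\mathrm d}{\mathrm du}\tfrac1n\E\imath_n(t,\rho+uw)=\ip{\pi_n(t,\rho+uw)-\top}{w}+o(1)
\]
uniformly in $u$. With Lemma~\ref{LemK}(a) this yields {\bf MON} and {\bf TAN}. It also shows that $f$ is continuous in $\rho$, uniformly in $t$.

For {\bf LNK}, write $(a,b)=\pi(t,\rho)$, $\theta=\osc_\delta(t,\rho)$ and $L=\delta n$. We realise {\bf OBS3} in two stages. Each non-socket is first declared \emph{idle} with probability $\delta/(1-t)$, and the others are passed through $\rho/(1-t-\delta)$. Let $U$ be the resulting observation, including the idle sets $S_1$ of $X$ and $S_2$ of $Y$, and let $S=S_1\cup S_2$. For $i\in S$ the posterior marginal given $U$ is $\mu_i$, and $L^{-1}\E\sum_{i\in S_1}\delta_{\mu_i}\to a$.

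Let $M_S$ be an interleaver of $S_1,S_2$. Compare $(U,M_S)$ with $U(t+\delta,\rho)$, whose links we split into two roles by independent coins in the ratio $t:\delta$. The censuses agree up to $o(n)$, so Lemma~\ref{LemLayout}(a) gives
\begin{equation}\label{eqInc}
f(t+\delta,\rho)-f(t,\rho)=\delta\bigl(H(p)-\lim I(\Sigma_S;M_S\mid U)/L\bigr).
\end{equation}
The right side is $O(\delta)$, so $f$ is continuous. It remains to show that the limit in \eqref{eqInc} differs from $H(p)-K(a,b)$ by an amount that vanishes as $\theta\to0$, uniformly in $t,\rho,\delta$. Write $x\approx y$ if $\lim\E|x-y|$ vanishes in this sense.

\emph{Step 1: the idle symbols are nearly independent.} Let $\Gamma=\E\sum_{i\in S}H(\mu_i)-H(\Sigma_S\mid U)$. This is the expected divergence of the posterior of $\Sigma_S$ from $\bigotimes_{i\in S}\mu_i$. Revealing $\Sigma_S$ turns $U$ into $U(t,\rho+\delta\top)$. Hence, by {\bf TAN},
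\begin{equation}\label{eqGamma}
\lim\Gamma/n=f(t,\rho+\delta\top)-f(t,\rho)-\delta\ip{\pi(t,\rho)}\top\le\delta\theta .
\end{equation}

\emph{Step 2: their empirical law is nearly deterministic.} We claim that for each continuous $\varphi$ and each $\omega$,
\begin{equation}\label{eqEmp}
\frac1L\sum_{i\in S_1}\varphi(\mu_i)\approx\int\varphi\dd a,\qquad
\frac1L\sum_{i\in S_1}\mathbf 1\{X_i=\omega\}\varphi(\mu_i)\approx\int\mu(\omega)\varphi(\mu)\dd a(\mu).
\end{equation}
The first sum has the right mean. By Lemma~\ref{LemK}(b) and \eqref{eqIH}, it suffices to prove concentration for affine $\varphi$ and for $\varphi(\mu)=I_\mu(c)$. For affine $\varphi$, the sum is a conditional expectation of a linear combination of the symbol counts on $S_1$, and these counts concentrate.

For $\varphi(\mu)=I_\mu(c)$, obtain $U'$ from $U$ by passing $S_1$ through $c$. By self-averaging and Jensen's inequality,
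\[
\E[\imath(\Sigma\mid U)-\imath(\Sigma\mid U')\mid U]=\sum_{i\in S_1}I_{\mu_i}(c)-D
\]
is within $o(n)$ of a constant in $L^1$. Here $D\ge0$ is the divergence of the conditional law of the new outputs from the product of its marginals. Data processing gives $\E D\le\Gamma$. This proves the first relation.

For the second, let $F=\sum_{i\in S_1}(\mathbf 1\{X_i=\omega\}-\mu_i(\omega))\varphi(\mu_i)$. Hoeffding's lemma under $\bigotimes\mu_i$ and the entropy inequality give
\[y\E|F|\le\Gamma+\ln2+y^2\|\varphi\|_\infty^2\E|S_1|/8\qquad(y>0).\]
By \eqref{eqGamma}, $F/L\approx0$. Thus \eqref{eqEmp} holds, and so does its analogue for $S_2$ and $b$.

\emph{Step 3: counting.} Fix a finite continuous partition of unity $(\varphi_\ell)$ on the simplex. Give each $i\in S$ a label, equal to $\ell$ with probability $\varphi_\ell(\mu_i)$, independently. Adding these labels to $U$ changes no posterior. Let $\hat a,\hat b$ be the channels $a,b$ followed by this labelling.

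Let $m=|M_S|$, so that $m=L+o(n)$ in $L^1$. Let $T$ be the empirical law, over the links of $M_S$, of the triple consisting of the symbol and the two labels. Given $\Sigma$ and the labels, $M_S$ is uniform within each symbol class. So \eqref{eqEmp} implies
\[T(\omega,\ell,\ell')\approx p(\omega)\,\hat a(\ell\mid\omega)\,\hat b(\ell'\mid\omega).\]
Specifying $m$, $T$ and the unmatched positions with their symbols costs entropy $o(n)$. Given these and $M_S$, there are at most $\exp(mH_T(\omega\mid\ell,\ell'))$ possibilities for $\Sigma_S$. Hence
\[
I(\Sigma_S;M_S\mid U)\ge\E\sum_{i\in S}H(\mu_i)-\Gamma-L\,\E H_T(\omega\mid\ell,\ell')-o(n).
\]
Conversely, by Stirling's formula the number of bijections between two labelled $m$-sets with a prescribed joint law of labels is $m!\exp(-mI_T(\ell;\ell')+O(\ln n))$. Moreover, $H(M_S\mid\Sigma,U)\ge\E\ln m!-LH(p)-o(n)$. Hence
\[
I(\Sigma_S;M_S\mid U)=H(M_S\mid U)-H(M_S\mid\Sigma,U)\le L\bigl(H(p)-\E I_T(\ell;\ell')\bigr)+o(n).
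\]
Up to errors that vanish with $\theta$, the limit in \eqref{eqInc} therefore lies between
\[2H(p)-K(a,\top)-K(b,\top)-\cH(\hat a,\hat b)\qquad\text{and}\qquad H(p)-K(\hat a,\hat b).\]
If the $\varphi_\ell$ have small supports, then $\hat a,\hat b$ are weakly close to $a,b$, uniformly in $a,b$. By \eqref{eqIH}, both bounds are then close to $H(p)-K(a,b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropExist}]
Conditioning on an event of probability $1-o(1)$ makes the sequence tight and preserves the hypotheses. By Lemma~\ref{LemLayout}(b), along a subsequence the event $\cE_n$ that $\E[\imath_n(1,0)\mid\Sigma,O]/n$ is within $o(1)$ of $J$ has probability bounded below.

Apply Lemma~\ref{LemMode}. Choose $\gamma_n$ to decay so slowly that Lemma~\ref{LemLayout}(b) at $(1,0)$, and the convergence $\imath_n(0,\rho)/n\to h(\rho)$ on a countable dense set of $\rho$, survive the conditioning. Lemma~\ref{LemSystem} yields a system with $f(1,0)-H(p)\in J$. It has the required initial values on that dense set, and hence everywhere by continuity.
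\end{proof}

\subsection{The interpolation scheme}\label{Sint}
Condition {\bf LNK} is useless at a phase transition, and an adaptively chosen path might run along one. We avoid this by moving an ordered family of paths, whose members cannot approach each other.

Fix $0\le t_*<t<1$, numbers $m\ge0$ and $\eta>0$ with $t+m+\eta\le1$, and $\rho\in m\cC$. For an integer $R$ put $\delta=(t-t_*)/R$ and $t_j=t-j\delta$. Let $\beta_j:(1-t_j)\cC\to\cC$ be monotone maps. For $s\in\delta\mathbb Z\cap[0,\eta]$ define
\[
\rho_0=\rho+s\top,\qquad b_j=\beta_j(\rho_{j-1}),\qquad\rho_j=\rho_{j-1}+\delta b_j\qquad(1\le j\le R).
\]
Given a system and a shift $w$ with $\rho+w\in m\cC$, put $\pi_j^w=\pi(t_j,\rho_{j-1}+w)$. Define the errors $r_j$ by
\begin{equation}\label{eqStep}
f(t_{j-1},\rho_{j-1}+w)-f(t_j,\rho_j+w)=\delta\bigl(Q(\pi^w_j)-\ip{\pi_j^w}{b_j}\bigr)+r_j .
\end{equation}

\begin{lemma}\label{LemScheme}
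The average of $\sum_j|r_j|$ over $s\in\delta\mathbb Z\cap[0,\eta-\delta]$ tends to zero as $R\to\infty$.
\end{lemma}
\begin{proof}
Compare both terms on the left of \eqref{eqStep} with $f(t_j,\rho_{j-1}+w)$. Use {\bf LNK} for the first, and {\bf TAN} at both ends together with {\bf MON} for the second. This gives
\[|r_j|\le\delta\bigl(\eps+(C_\eps+1)\osc_\delta(t_j,\rho_{j-1}+w)\bigr).\]
Since the $\beta_j$ are monotone, induction shows that $\rho_j(s+\delta)\succeq\rho_j(s)+\delta\top$. So the oscillation is at most $\ip{\pi_j^w(s+\delta)-\pi_j^w(s)}\top$. The sum of these bounds over $s$ telescopes and is at most $\ip\top\top$. The average is therefore at most $\eps+O((C_\eps+1)\delta/\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropComp}]
Take $t_*=0$, $t=1-\eta$, $\rho=w=0$ and $\beta_j=\frac12(\pi+\pi')(t_j,\cdot)$. The main term in \eqref{eqStep} equals $-\frac\delta2\ip{\pi_j^0}{\pi_j'^{\,0}}$ for both systems. By Lemma~\ref{LemScheme}, for large $R$ there is $s\le\eta$ with
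\[f(1-\eta,s\top)-f'(1-\eta,s\top)\le f(0,\rho_R)-f'(0,\rho_R)+\eta.\]
Let $\eta\to0$.
\end{proof}

\subsection{Cutting links preserves the messages}\label{Sline}
Let $e_1=\top,e_2,\dots$ be dense in $\cC$, and put $e_0=v=\sum_{i\ge1}2^{-i}e_i$. Then $0\preceq e_i\preceq\top\preceq2v$. Call $(t,\rho)$ \emph{interior} if $\rho\in sv+m\cC$ for some $s>0$ and $m\ge0$ with $t+s+m<1$. At an interior point we can move a little in each direction $\pm e_i$. Call an interior point \emph{regular with slope $c$} if $\pi(t,\rho+uv)\to\pi(t,\rho)=c$ as $u\to0$.

\begin{lemma}\label{LemReg}
On each line in direction $v$, all but countably many interior points are regular. An interior point is regular with slope $c$ if and only if for every $i\ge0$
\begin{equation}\label{eqReg}
f(t,\rho+ue_i)\le f(t,\rho)+u\ip c{e_i}+o(|u|)\qquad(u\to0).
\end{equation}
\end{lemma}
\begin{proof}
By {\bf TAN}, the function $u\mapsto f(t,\rho+uv)$ is convex with subgradient $\ip{\pi(t,\rho+uv)}v$. By {\bf MON} and Lemma~\ref{LemK}(c), regularity is equivalent to continuity of this subgradient. This proves the first claim.

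By {\bf TAN}, $f(t,\rho+ue_i)-f(t,\rho)\le u\ip{\pi(t,\rho+ue_i)}{e_i}$. By {\bf MON}, $\pi(t,\rho+ue_i)$ lies between $\pi(t,\rho\pm2|u|v)$. So regularity implies \eqref{eqReg}.

Conversely, \eqref{eqReg} and {\bf TAN}, used with both signs of $u$, give $\ip{\pi(t,\rho)-c}{e_i}=0$ for all $i$. Hence $\pi(t,\rho)=c$ by Lemma~\ref{LemK}(b). They also show that the convex function above is differentiable at $0$, so its subgradient is continuous there.
\end{proof}

\begin{lemma}\label{LemLine}
Let $(t,\rho)$ be regular with slope $c$, let $0\le t_*\le t$, and put $\rho_*=\rho+(t-t_*)c$. Then $(t_*,\rho_*)$ is regular with slope $c$, and $f(t,\rho)=f(t_*,\rho_*)-(t-t_*)Q(c)$.
\end{lemma}
\begin{proof}
Assume $t_*<t$ and run the scheme with $\beta_j=\pi(t_j,\cdot)$, so that $b_j=\pi_j^0$. Consider the countably many shifts $w=ue_i$, with $u$ rational and $|u|$ small in terms of $i$. By Lemma~\ref{LemScheme} and a diagonal argument, we can choose $s=s(R)\to0$ such that $\sum_j|r_j|\to0$ for each of them.

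Put $\Delta_j(w)=f(t_j,\rho_j+w)-f(t_j,\rho_j)$ and $\Delta(w)=f(t,\rho+w)-f(t,\rho)$. Subtract \eqref{eqStep} for the shift $0$ from \eqref{eqStep} for the shift $w$. Up to the errors $r_j$, we obtain
\[\Delta_{j-1}(w)-\Delta_j(w)=\delta\,Q(\pi_j^w-\pi_j^0).\]
The right side is non-negative by {\bf MON} and \eqref{eqSign}. Hence
\begin{equation}\label{eqDelta}
\max_j\Delta_j(w)\le\Delta(w)+o(1)\qquad(R\to\infty).
\end{equation}
By {\bf TAN}, $\ip{b_j}w\le f(t_j,\rho_{j-1}+w)-f(t_j,\rho_{j-1})\le\Delta_j(w)+O(\delta)$. So every limit point $c'$ of a sequence $b_{j(R)}$ satisfies
\[u\ip{c'}{e_i}\le\Delta(ue_i)\le u\ip c{e_i}+o(|u|)\]
for both signs of $u$. Thus $c'=c$. Consequently $b_j\to c$ uniformly in $j$, and $\rho_R\to\rho_*$.

Summing \eqref{eqStep} with $w=0$ now gives the formula for $f(t,\rho)$. Finally, \eqref{eqDelta} at $j=R$ and continuity give $f(t_*,\rho_*+ue_i)-f(t_*,\rho_*)\le\Delta(ue_i)$ for all small $u$. This is \eqref{eqReg} at $(t_*,\rho_*)$.
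\end{proof}

\subsection{The dominant fixed point}\label{Sfix}
Lemma~\ref{LemLine} shows that the value of a system at a regular point comes from some fixed point. To prove Proposition~\ref{PropForm} we must show that it comes from the best one.

Write $f_0=f(0,\cdot)$ and $\cT(\rho)=(\cT_A(\rho_2),\cT_B(\rho_1))$. By Lemma~\ref{LemDer}, the derivative of $f_0$ at $\rho$ in direction $w$ is $\ip{\cT(\rho)}w$. So $f_0$ satisfies {\bf TAN} with $\cT$ in place of $\pi$, and every interior point $(0,\rho)$ is regular with slope $\cT(\rho)$. By Lemma~\ref{LemLine}, every regular point $(t,\rho)$ with slope $c$ satisfies
\begin{equation}\label{eqFix}
c=\cT(\rho+tc),\qquad f(t,\rho)=f_0(\rho+tc)-tQ(c).
\end{equation}
For $\lambda>0$ and $0\le s\le1-\lambda$ put
\[
\Phi_{\lambda,s}(c)=f_0(sv+\lambda c)-\lambda Q(c),\qquad V(\lambda,s)=\max\{\Phi_{\lambda,s}(c):c=\cT(sv+\lambda c)\}.
\]
By \eqref{eqIH}, $V(1,0)=\cB(A,B)+H(p)$. We call a fixed point that attains $V(\lambda,s)$ \emph{dominant}.

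\begin{lemma}\label{LemV}
\begin{enumerate}[(a)]
\item If $\cT(sv+\lambda c)\succeq c$, then there is a fixed point $c'\succeq c$ with $\Phi_{\lambda,s}(c')\ge\Phi_{\lambda,s}(c)$. The same holds with both orders $\succeq$ reversed. In particular, the maximum exists.
\item For each $\lambda<1$ and all but countably many $s$, comparable dominant fixed points coincide.
\item $V(\lambda,s)\to V(1,0)$ as $\lambda\to1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $c^+=\cT(sv+\lambda c)$ is comparable with $c$, then {\bf TAN} and \eqref{eqSign} give $\Phi_{\lambda,s}(c^+)-\Phi_{\lambda,s}(c)\ge\lambda Q(c^+-c)\ge0$. The iterates are monotone and converge to a fixed point. Starting from $c=0$ shows that the compact set of fixed points is not empty.

(b) Let $c$ be dominant for $s$. It is comparable with $\cT(s'v+\lambda c)$ for every $s'$. So (a) and {\bf TAN} give
\[V(\lambda,s')\ge\Phi_{\lambda,s'}(c)\ge V(\lambda,s)+(s'-s)\ip cv.\]
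Hence $V(\lambda,\cdot)$ is convex and non-decreasing. Where it is differentiable, all dominant $c$ have the same value of $\ip cv$. Apply Lemma~\ref{LemK}(c).

(c) Compactness gives $\limsup V(\lambda,s)\le V(1,0)$. If $c$ is dominant for $(1,0)$, then $\cT(\lambda c)\preceq c$. Therefore $V(\lambda,s)\ge V(\lambda,0)\ge\Phi_{\lambda,0}(c)\to V(1,0)$.
\end{proof}

Fix $\lambda<1$ and $s\in(0,1-\lambda)$ as in Lemma~\ref{LemV}(b). Let $a\in\cC$ be dominant, and put $\Phi=\Phi_{\lambda,s}$ and $\rho(t)=sv+(\lambda-t)a$. We follow this line forwards, covering half of the remaining distance in each step.

\begin{lemma}\label{LemHalf}
Let $t_*<\lambda$ and $t=(t_*+\lambda)/2$. If $(t_*,\rho(t_*))$ is regular with slope $a$, then so is $(t,\rho(t))$.
\end{lemma}
\begin{proof}
Let $\tau=t-t_*=\lambda-t$ and $c_0=\top$. Choose successively small numbers $u_0>u_1>\dots$ that tend to $0$, and put
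\[
c_{j+1}=\pi(t_*,\rho(t)+u_jv+\tau c_j),\qquad g_j=\pi(t,\rho(t)+u_jv).
\]
By Lemma~\ref{LemReg} we may arrange that both points at which $\pi$ is evaluated are regular.

By {\bf MON} the $c_j$ decrease. Since $\rho(t)+\tau a=\rho(t_*)$, induction also gives $c_j\succeq a$. Lemma~\ref{LemLine} shows that $g_j=\pi(t_*,\rho(t)+u_jv+\tau g_j)$. So $g_j\preceq c_j$ implies $g_{j+1}\preceq g_j\preceq c_{j+1}$, and thus $g_j\preceq c_j$ for all $j$.

Let $c=\lim c_j$ and $w=c-a\succeq0$. Passing to the limit in \eqref{eqFix} gives
\[
c=\cT(\rho(t)+tc),\qquad f(t_*,\rho(t_*)+\tau w)=f_0(\rho(t)+tc)-t_*Q(c).
\]
Note that $sv+\lambda c=\rho(t)+tc+\tau w$. We apply {\bf TAN} at time $0$ and at time $t_*$, and then \eqref{eqFix} at $(t_*,\rho(t_*))$:
\begin{align*}
f_0(sv+\lambda c)&\ge f(t_*,\rho(t_*)+\tau w)+t_*Q(c)+\tau\ip cw\\
&\ge f(t_*,\rho(t_*))+t_*Q(c)+\tau\ip{a+c}w\\
&=f_0(sv+\lambda a)+(t_*+2\tau)\bigl(Q(c)-Q(a)\bigr).
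\end{align*}
As $t_*+2\tau=\lambda$, this says that $\Phi(c)\ge\Phi(a)$. Moreover, $\cT(sv+\lambda c)\succeq c$. By Lemma~\ref{LemV}(a) there is a dominant fixed point above $c\succeq a$. The choice of $s$ forces $c=a$. Hence $\lim_{u\downarrow0}\pi(t,\rho(t)+uv)\preceq a$.

Now start from $c_0=0$ and let $u_j\uparrow0$. All order relations are reversed, while the inequalities from {\bf TAN} are unchanged. This gives $\lim_{u\uparrow0}\pi(t,\rho(t)+uv)\succeq a$. By {\bf MON}, both limits and $\pi(t,\rho(t))$ equal $a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropForm}]
The point $(0,\rho(0))$ is regular with slope $\cT(sv+\lambda a)=a$. By Lemma~\ref{LemHalf}, so is $(t,\rho(t))$ for $t=\lambda(1-2^{-j})$ and every $j$. At these points \eqref{eqFix} reads $f(t,\rho(t))=f_0(sv+\lambda a)-tQ(a)$. Letting $j\to\infty$ gives $f(\lambda,sv)=V(\lambda,s)$. Finally, let $\lambda\to1$ and use Lemma~\ref{LemV}(c).
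\end{proof}

\section{Applications}

\noindent
We now derive the results of Section~\ref{S1}.

\subsection{Proof of Theorem~\ref{ThmCond}}
Let $\mathsf U$ be the uniform law on permutations. For $\Sigma=(X,Y)\in\cS_n^2$ let $\mathsf U_\Sigma$ be the uniform law on the $n!/|\cS_n|$ permutations that carry $X$ to $Y$. In divergences we identify random variables with their laws. For any law of $\Sigma$, the interleaver $M$ satisfies
\begin{equation}\label{eqKL}
\KL M{\mathsf U}=\ln|\cS_n|-I(\Sigma;M).
\end{equation}
If the laws $\mu',\nu'$ of $X,Y$ are stable and $I(X;Y)=o(n)$, then Theorem~\ref{ThmMain} turns this into
\begin{equation}\label{eqKL2}
\KL M{\mathsf U}=n\cB(\mu',\nu')-H(\mu')-H(\nu')+nH(p)+o(n).
\end{equation}
When $\Sigma$ has law $\mu\otimes\nu$, the interleaver has law $\mathsf P=Z\cdot\mathsf U$.

We also use Maurey's martingale bound~\cite{Maurey}. Under $\mathsf U$ or $\mathsf U_\Sigma$, every function $F$ that is $1$-Lipschitz in Hamming distance satisfies $\E e^{y(F-\E F)}\le e^{Cy^2n}$, with $C$ an absolute constant. By duality~\cite{BG}, a law at divergence $D$ from $\mathsf U_\Sigma$ can be coupled to it with expected distance $O(\sqrt{nD})$.

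\emph{(i)$\Leftrightarrow$(ii).} Maurey's bound shows that the $o(n)$-neighbourhood of a set of probability $e^{-o(n)}$ has probability $1-o(1)$. So (i) implies (ii).

Conversely, assume (ii) with at most $r=o(n)$ changes. Reshuffle $\Pi$ uniformly on a uniformly random set $J$ of $r$ positions; the result is again uniform. With probability at least $\binom nr^{-1}$ the set $J$ contains all positions where $\Pi,\Pi'$ differ. The result is then $\Pi'\tau$ for a uniform permutation $\tau$ of $J$. Some pattern $x_J$ carries at least a fraction $|\Omega|^{-r}$ of the sum $Z(\Pi')$, and $\tau$ preserves this pattern with probability at least $|\Omega|^{-r}$. In that case $Z(\Pi'\tau)\ge|\Omega|^{-r}Z(\Pi')$. This proves (i).

\emph{(iii)$\Rightarrow$(i).} Let $\mathsf P'$ be the law of the interleaver under $\mu'\otimes\nu'$. Then $\KL{\mathsf P'}{\mathsf U}=o(n)$ by \eqref{eqKL2}, and $\KL{\mathsf P'}{\mathsf P}=o(n)$ by data processing. As in \eqref{eqL1}, it follows that $\ln Z=\ln(\mathsf P'/\mathsf U)-\ln(\mathsf P'/\mathsf P)$ is $o(n)$ in $L^1(\mathsf P')$. So an event $\{Z\ge e^{-o(n)}\}$ has $\mathsf P'$-probability at least $1/2$. By the entropy inequality its $\mathsf U$-probability is $e^{-o(n)}$.

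\emph{(i)$\Rightarrow$(iii).} Draw $\tilde M$ uniformly from the event in (i). Then draw $\Sigma=(x,\tilde Mx)$ with probability proportional to $\mu(x)\nu(\tilde Mx)$. The divergence of $(\Sigma,\tilde M)$ from the joint law of a sample of $\mu\otimes\nu$ and its interleaver equals $\KL{\tilde M}{\mathsf P}=o(n)$. By the chain rule,
\begin{equation}\label{eqTilt}
\KL\Sigma{\mu\otimes\nu}=o(n),\qquad\E\,\KL{\pr[\tilde M\in\cdot\mid\Sigma]}{\mathsf U_\Sigma}=o(n).
\end{equation}
Also $I(\Sigma;\tilde M)\ge H(\tilde M)-\ln(n!/|\cS_n|)=\ln|\cS_n|-o(n)$.

By \eqref{eqTilt} we can couple $\tilde M$ to a true interleaver $M$ of $\Sigma$ with expected distance $o(n)$. Let $M_0$ be their common part, and let $\zeta$ record the positions of both words outside $M_0$ with their symbols. Then $H(\zeta)=o(n)$. The uniform law on symbol-preserving extensions of $M_0$ depends only on $(M_0,\zeta)$. Hence the chain rule and \eqref{eqTilt} give
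\[
I(\Sigma;\tilde M\mid M_0,\zeta)\le\E\,\KL{\pr[\tilde M\in\cdot\mid\Sigma,\zeta]}{\mathsf U_\Sigma}\le o(n)+H(\zeta)=o(n).
\]
Therefore $I(\Sigma;\tilde M)\le I(\Sigma;M_0,\zeta)+o(n)\le I(\Sigma;M)+o(n)$. By \eqref{eqKL}, $\KL M{\mathsf U}=o(n)$.

Now condition $\Sigma$ as in Lemma~\ref{LemMode}. Conditioning on an event of probability at least $\gamma_n$ raises a divergence $D$ to at most $(D+\ln2)/\gamma_n$. If $\gamma_n$ decays slowly enough, both $\KL M{\mathsf U}$ and $\KL\Sigma{\mu\otimes\nu}$ therefore remain $o(n)$. Let $\mu',\nu'$ be the new laws of $X,Y$. The second bound means that
\[I(X;Y)+\KL{\mu'}\mu+\KL{\nu'}\nu=o(n).\]
By \eqref{eqL1}, $\imath(X\mid X^c)$ is within $o(n)$ of $\imath(X\mid X^c,Y)=\imath_n(0,(\top,c))$, which concentrates. Lemma~\ref{LemNet} makes this uniform in $c$. So $\mu'$ is stable, and so is $\nu'$. Now \eqref{eqKL2} gives (iii).\qed

\subsection{Proof of Theorem~\ref{ThmTS}}
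Let $X^*$ repeat each $\sigma_i$ as often as its degree in $G^*$. Let $Y^*$ list the spins seen by the constraint nodes, and let $O^*$ consist of $O$, the degrees and the weight functions. Number the edges at each variable node at random. Then $G^*$ becomes a matching $M$, which is an interleaver of $X^*,Y^*$ given $(\sigma,O^*,Y^*)$. Hence
\begin{equation}\label{eqTS}
H(\sigma\mid O,G^*)=H(\sigma\mid O^*,X^*,Y^*)+H(X^*,Y^*\mid O^*,M).
\end{equation}

We couple this model to an ideal one with the same $(\sigma,O)$, consisting of $A_N=(X,(O,\gamma))$ and $\lfloor dN/k\rfloor$ independent copies of $B$. Given $\sigma$, the pairs $(\tau,\psi)$ at the constraint nodes of $G^*$ are independent. Their law is that of $B$ with $q$ replaced by the empirical distribution of $\sigma$, which tends to $q$. So the two lists of constraints can be coupled to differ in $o(N)$ entries on average.

For the degrees, take for each $\omega$ a sequence of independent uniform variable nodes of spin $\omega$. The degrees in $G^*$ count the first $n_\omega(Y^*)$ terms, and the $\gamma_i$ count the first $\mathrm{Po}(dp(\omega)n_\omega(\sigma)/q(\omega))$ terms. Both numbers are $dNp(\omega)+o(N)$ in $L^1$. So the degree vectors are at expected $\ell^1$-distance $o(N)$.

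Let $\zeta$ record the constraints that differ, the difference of the degree vectors, and the spins on its support. Then $H(\zeta)=o(N)$. Given $\zeta$, the side information of either model determines that of the other, and then so do the words. The positions that the two models do not share have known symbols. Use the same channel outputs at shared positions. By \eqref{eqL1}, the two versions of $\imath_n(0,\rho)$ differ by $o(N)$ in $L^1$. For the same reason, the first term in \eqref{eqTS} equals $Nh_S(\top^\star)+o(N)$.

In the ideal model,
\[\imath(X\mid O,\gamma,X^b)=\imath(\sigma\mid O,\sigma^{b^\star})-\imath(\sigma\mid O,\sigma^{\top^\star}).\]
This concentrates because $S$ is stable, and its mean gives
\begin{equation}\label{eqProf}
d\,h_{A_N}(b)=h_S(b^\star)-h_S(\top^\star).
\end{equation}
The copies of $B$ obey the law of large numbers. So Corollary~\ref{CorGen} applies with $n=dN$, and the last term in \eqref{eqTS} is $dN\cB(A_N,B)+o(N)$. Together with \eqref{eqProf} this proves the theorem.\qed

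\subsection{Proof of Corollary~\ref{CorField}}
The symbol counts concentrate by the ergodic theorem. Let $c$ have finitely many outputs. The field $(\sigma,\sigma^c)$ is a factor of the product of an ergodic field and an i.i.d.\ field, so it is ergodic.

The Shannon--McMillan theorem~\cite{Kieffer} states that, for an ergodic field on $\mathbb Z^D$ with finitely many values, $-N^{-1}$ times the log-probability of the pattern in a cube converges in $L^1$ to a constant. Applying it to $(\sigma,\sigma^c)$ and to $\sigma^c$ shows that $\imath(\sigma\mid\sigma^c)/N$ converges in $L^1$ to a constant. By Lemma~\ref{LemNet} this holds uniformly over all channels. Thus $\sigma$ is stable and $h_S$ converges uniformly. By \eqref{eqProf}, so does $h_{A_N}$. Theorem~\ref{ThmLip} shows that $\cB(A_N,B)$ is a Cauchy sequence, and Theorem~\ref{ThmTS} completes the proof.\qed

\end{document}
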